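# A safeguarded inexact SQCQP method for convex programming with an asymptotic rate bound depending only on the degree of degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato proved that an inexact sequential quadratically constrained quadratic programming (SQCQP) method with a nonmonotone line search has an optimal accumulation point if its iterates and directions are bounded, and converges superlinearly at a regular solution. We add a safeguard built from further SQCQP steps and cutting planes, and remove the boundedness and regularity assumptions. We assume a solvable convex program with a known Slater point and locally Lipschitz Hessians, and we keep Kato's conditions on the matrices and tolerances. The whole sequence then converges, and the objective error is at most $\exp(-k/(140\delta))$ for all sufficiently large $k$. Here the integer $\delta$ counts the degenerate directions and is at most the nullity of the Hessian of the Lagrangian. The method does not need to know $\delta$. If $\delta=0$, which holds under quadratic growth, the objective values converge R-superlinearly. We also show that no deterministic method can improve the worst-case exponent per evaluation by more than an absolute factor.

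*AMS* 2020 *Mathematics Subject Classification.* 65K05, 90C25, 90C55, 90C60.

*Key words and phrases.* Convex programming, SQCQP method, nonmonotone line search, degenerate solution, cutting plane, rate of convergence.

## §1. Introduction

Our subject is the convex program

$$
\text{(1.1)}\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0\quad(i=1,\dots,m),
$$

in which $f,g_i:\mathbf R^n\to\mathbf R$ are convex and of class $C^2$. At an iterate $x_k$, an SQCQP method chooses a symmetric positive definite matrix $B_k$ and obtains a direction from

$$
\text{(1.2)}\qquad
\begin{cases}
\min & \nabla f(x_k)^Td+\frac12d^TB_kd\\
\text{s.t.} & q_{k,i}(d):=g_i(x_k)+\nabla g_i(x_k)^Td+\frac12d^T\nabla^2g_i(x_k)d\le0\quad(i=1,\dots,m).
\end{cases}
$$

Fukushima, Luo and Tseng [4] used a Slater point to make such subproblems feasible, and Solodov [15] used slack variables. Kato, Narushima and Yabe [10] allowed inexact solutions. Kato [9] added nonmonotone line searches of the type introduced in [7]. Theorem 3 of [9] gives one optimal accumulation point when the iterates and directions are bounded. Theorem 4 of [9] gives superlinear convergence when, among other conditions, the solution is unique and satisfies linear independence, strict complementarity and second order sufficiency.

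Other authors have weakened these local conditions. Anitescu [1] proved superlinear convergence of an SQCQP method under the Mangasarian–Fromovitz condition and quadratic growth. Fernández and Solodov [3] obtained quadratic convergence from a unique multiplier and second order sufficiency. For related methods, Lee and Wright [11] assumed a Hölderian error bound, and Gebken and Ulbrich [5] assumed growth of finite order.

Without a growth condition, the bounds of Doikov and Nesterov [2] and of Nabou and Necoara [13] for second order constraint models are sublinear. The center of gravity method converges linearly on every convex program, but with an exponent of order $1/n$; see [14]. Gladin, Alkousa and Gasnikov [6] applied cutting planes to a small group of variables and an inner solver to the rest. They require the splitting to be given and the inner problem to be strongly convex, and the logarithmic costs of their two loops multiply.

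Thus one degenerate direction can put a problem outside the superlinear theory, and the general guarantees that remain are sublinear or deteriorate with $n$. In this paper, we show that the attainable rate is governed by the number $\delta$ of degenerate directions. Under Assumption Global of Section 2, a safeguarded version of the method of [9] has the following properties.

- The whole sequence converges to a solution, with no boundedness assumption.
- If $\delta\ge1$, the objective error is eventually at most $\exp(-k/(140\delta))$. The exponent does not involve $n$, $m$, a condition number or a growth order.
- If $\delta=0$, the objective error converges R-superlinearly.

A lower bound shows that the order $1/\delta$ is optimal for deterministic methods. To our knowledge, a rate of this form has not appeared before. The bounds are asymptotic, and the iteration from which they hold depends on the problem. Some modification of the method of [9] is necessary: for $f(x)=x^4$ with an inactive constraint and $B_k=1$, its objective error near the solution decreases only like $k^{-2}$.

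We borrow several tools. Retraction toward a Slater point was used by Zhang, Li, Pong and Xu [16]. The volume of a projection serves as a potential in Lobel, Paes Leme and Vladu [12]. Our estimate for one subproblem follows the mechanism behind the order $3/2$ in [1], and our lower bound is a smoothed form of the resisting oracle of [14]. The new point is that an SQCQP step which fails to contract quickly reveals a degenerate direction. Cutting planes are used in the directions found in this way, while at most six SQCQP steps per cut deal with all the others.

Section 2 describes the inexact subproblem and defines $\delta$. Section 3 gives the algorithms and proves their convergence. Section 4 contains the lower bound.

We write $\|\cdot\|$ for the Euclidean norm, $X_*$ for the solution set, $f_*$ for the optimal value, and $L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$. An *evaluation* returns the values, gradients and Hessians of $f,g_1,\dots,g_m$ at one point. The letters $C$ and $c$ denote positive constants that may depend on the problem and may change from line to line.

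## §2. Inexact SQCQP subproblem and the degree of degeneracy

As in [9, 10], we accept any pair $(d,\lambda)=(d_k,\lambda_{k+1})$ with

$$
\begin{aligned}
&\text{(2.1)} && \Big\|\nabla f(x_k)+B_kd+\sum_{i=1}^m\lambda_i\nabla q_{k,i}(d)\Big\|\le\varepsilon_1\|d\|,\\
&\text{(2.2)} && |\lambda_iq_{k,i}(d)|\le\varepsilon_2\|d\|^2\qquad(i=1,\dots,m),\\
&\text{(2.3)} && q_{k,i}(d)\le0,\quad\lambda_i\ge0\qquad(i=1,\dots,m).
\end{aligned}
$$

For $d=0$ these are the KKT conditions of (1.1). We put

$$G_k=B_k+\tfrac12\sum_{i=1}^m(\lambda_{k+1})_i\nabla^2g_i(x_k),$$

and we let $\nu\in(0,1/2)$ be the line search parameter.

**Assumption Global**

(G0) The set $X_*$ is nonempty, a point $\bar x$ with $\sigma:=-\max_ig_i(\bar x)>0$ is known, and the Hessians of $f$ and $g_i$ are Lipschitz continuous on bounded sets.

(G1) There are $\vartheta_1,\vartheta_2>0$ with $\vartheta_1I\preceq B_k\preceq\vartheta_2I$ for all $k$.

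(G2) The number $\omega:=(1/2-\nu)\vartheta_1-\varepsilon_1-m\varepsilon_2$ is positive.

Conditions (G1) and (G2) are those of [9]. Condition (G0) is in force throughout Sections 2 and 3. Define

$$
p(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad\theta_r=f+rp,\qquad
\pi(x)=\bar x+\frac{\sigma}{\sigma+p(x)}(x-\bar x).
$$

The constant $\bar r=(f(\bar x)-f_*)/\sigma$ is used only in the proofs.

**Lemma 1.** *For every $x$, the point $\pi(x)$ is feasible, and*

$$
\|\pi(x)-\bar x\|\le\|x-\bar x\|,\qquad
\|\pi(x)-x\|\le\frac{p(x)}{\sigma}\|x-\bar x\|,\qquad
f_*\le f(\pi(x))\le\theta_{\bar r}(x).
$$

*Proof.* The two norm bounds follow from the definition. By convexity,

$$g_i(\pi(x))\le\frac{\sigma p(x)-p(x)\sigma}{\sigma+p(x)}=0,
\qquad
0\le f(\pi(x))-f_*\le\frac{\sigma}{\sigma+p(x)}\,(\theta_{\bar r}(x)-f_*).$$

The last factor is therefore nonnegative, which gives the final inequality. □

**Definition.** A unit vector $w$ is *flat* if there are bounded sequences of feasible points $a_l\ne b_l$ such that

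$$
\text{(2.4)}\qquad\frac{a_l-b_l}{\|a_l-b_l\|}\to w,\qquad
\frac{f(a_l)+f(b_l)-2f_*}{\|a_l-b_l\|^2}\to0 .
$$

Let $N$ be the span of the flat vectors, and let $T$ be the subspace parallel to the affine hull of $X_*$. Constant sequences in $X_*$ show that $T\subset N$. The *degree of degeneracy* of (1.1) is

$$\delta=\dim N-\dim T .$$

We say that *quadratic growth* holds at $x_*\in X_*$ if $f(x)-f_*\ge c\operatorname{dist}(x,X_*)^2$ for all feasible $x$ near $x_*$. The next lemma relates $\delta$ to familiar quantities.

**Lemma 2.** (i) *For every KKT pair $(x_*,\lambda)$, each $w\in N$ satisfies $\nabla_x^2L(x_*,\lambda)w=0$ and $\lambda_i\nabla g_i(x_*)^Tw=0$ for all $i$. Hence*

$$
\delta\le n-\operatorname{rank}\big[\nabla_x^2L(x_*,\lambda),\ \lambda_1\nabla g_1(x_*),\dots,\lambda_m\nabla g_m(x_*)\big]-\dim X_* .
$$

(ii) *If quadratic growth holds at some solution, then $\delta=0$.*

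*Proof.* Let $w$ be flat, and put $s_l=\|a_l-b_l\|$. Contracting both sequences toward a solution $x_*$ by a fixed factor preserves feasibility and (2.4). We may therefore place them in any prescribed ball around $x_*$.

(i) For feasible $x$ we have $f_*\le L(x,\lambda)\le f(x)$, and so $0\le-\lambda_ig_i(x)\le f(x)-f_*$. It follows that

$$
0\le L(a_l,\lambda)+L(b_l,\lambda)-2L\Big(\frac{a_l+b_l}2,\lambda\Big)=o(s_l^2),
\qquad\lambda_i\{g_i(a_l)-g_i(b_l)\}=o(s_l).
$$

Apply the mean value theorem and let $l\to\infty$. The ball then contains a point where $w^T\nabla_x^2Lw=0$ and, for each $i$, a point where $\lambda_i\nabla g_i^Tw=0$. Shrinking the ball proves the claim, because $\nabla_x^2L(x_*,\lambda)$ is positive semidefinite.

(ii) Quadratic growth gives $\operatorname{dist}(a_l,X_*)+\operatorname{dist}(b_l,X_*)=o(s_l)$. Hence $w\in T$. □

The local assumptions of [9] imply quadratic growth, so they belong to the case $\delta=0$.

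## §3. Safeguarded SQCQP method and its convergence

We first describe the safeguard. It runs in stages $t=1,2,\dots$. A stage starts with a radius $R$ and a feasible point $z$ in $K_R=\{x:\|x-\bar x\|\le R\}$. We call $z$ the *incumbent*. Stage $t$ uses

$$h=\exp(-(8/7)^t),\qquad\eta=\eta_t=h^{40},$$

so that $\eta_{t-1}=h^{35}$, together with the functions

$$
F_0=f+t\eta\|\cdot-\bar x\|^2,\qquad F_i=F_0+tg_i\ \ (i\ge1),\qquad
F=\max_{0\le i\le m}F_i=\theta_t+t\eta\|\cdot-\bar x\|^2 .
$$

Let $F_i^a$ be the second order Taylor polynomial of $F_i$ at $a$, and let $F^a=\max_iF_i^a$. Let $\ell$ be the maximum of the linearizations of all $F_i$ at all points evaluated so far in the stage. Thus $\ell\le F$. Among these points, let $b$ be one with the least value of $F$. Define

$$
\text{(3.1)}\qquad
\begin{aligned}
S&=\{x\in K_R:\ F^z(z+h^{12}(x-z))\le F(z)+h^{35}\},\\
P_j&=\{x\in S:\ \ell(x)\le F(b)-j\eta\}\qquad(j=1,2).
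\end{aligned}
$$

These sets are compact and convex, and $P_2\subset P_1$. Both $P_1$ and $P_2$ shrink as the stage proceeds.

The safeguard minimizes $F^a$ over an affine section $Q$ of $P_1$. With one slack variable, this is a convex quadratically constrained quadratic program. It may be solved inexactly. We accept $y\in Q$ if

$$
\text{(3.2)}\qquad
\max_i\{F_i^a(y)+\nabla F_i^a(y)^T(x-y)\}\ge F^a(y)-\eta/2\qquad\text{for all }x\in Q .
$$

An exact minimizer satisfies (3.2) even without the term $\eta/2$, since otherwise $x-y$ would be a feasible descent direction.

Let $A$ be a nonempty compact convex subset of a subspace $V$. A *center* of $A$ is a point $v\in A$ such that every closed half-space of $V$ with $v$ on its boundary contains at most $2/3$ of the volume of $A$. If $V=\{0\}$ or $A$ has zero volume in $V$, every point of $A$ counts as a center. Centers exist by Grünbaum's theorem [8]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

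**Algorithm CUT**

Start with $t=1$, $z=\bar x$, and $R$ equal to the first term of the list $2;\ 2,3;\ 2,3,4;\ \dots$.

**Step 0** Begin stage $t$. Evaluate at $z$, initialize $\ell$ and $b$, and set $V=\{0\}$.

**Step 1** If $P_2=\emptyset$, go to Step 5.

**Step 2** Let $\Pi$ be the orthogonal projector onto $V$. Choose a center $v$ of $\Pi P_1$.

**Step 3** For $j=0,1,\dots,6$, do the following.

- **Step 3.1** Put $Q=\{x\in P_1:\Pi x=v\}$. If $Q=\emptyset$, return to Step 1.
- **Step 3.2** With $a$ the last evaluated point, find $y_j\in Q$ satisfying (3.2). Evaluate at $y_j$ and update $\ell$ and $b$.

**Step 4** Put $s_j=\|y_{j+1}-y_j\|$ for $0\le j\le5$, and
$$(\rho_0,\dots,\rho_4)=(h^5,h^7,h^{10},h^{14},h^{14}).$$
If $\max_js_j>\rho_0$, choose $j$ with the largest $s_j$. Otherwise choose the first $j\in\{1,2,3\}$ with $s_j>\rho_j$, or $j=4$ if there is none. Enlarge $V$ by the direction $y_{j+1}-y_j$, and return to Step 1.

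**Step 5** If $\|b-\bar x\|\le R-1$, set $z=\pi(b)$. Otherwise set $z=\bar x$ and move $R$ to the next term of the list. Increase $t$ by one and return to Step 0.

Each evaluated point leaves $P_1$ at once, because $\ell=F\ge F(b)$ there. The direction in Step 4 is therefore nonzero. It is also orthogonal to $V$, so Step 4 occurs at most $n$ times in a stage.

To *advance* Algorithm CUT means to run it up to and including its next evaluation. Our main algorithm is the following.

**Algorithm SNISQCQP**

**Step 0** Choose $\nu\in(0,1/2)$, $\tau\in(0,1)$, $\varepsilon_1,\varepsilon_2\ge0$ and an integer $\bar M\ge0$. Take any $x\in\mathbf R^n$, and set $x_0=\pi(x)$ and $k=0$.

**Step 1** Choose $B_k$ and find $(d_k,\lambda_{k+1})$ satisfying (2.1)–(2.3). If $d_k=0$, stop.

**Step 2** For $\alpha=1,\tau,\tau^2,\dots$, advance Algorithm CUT once and test

$$
\text{(3.3)}\qquad f(\pi(x_k+\alpha d_k))\le\max_{0\le j\le\min\{k,\bar M\}}f(x_{k-j})-\nu\alpha d_k^TG_kd_k .
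$$

Let $\alpha_k$ be the first value that passes, and put $w_k=\pi(x_k+\alpha_kd_k)$.

**Step 3** Let $z_k$ be the current incumbent. If $f(z_k)<f(w_k)$, set $x_{k+1}=z_k$. Otherwise set $x_{k+1}=w_k$. Increase $k$ by one and return to Step 1.

All iterates are feasible, so the two nonmonotone reference values of [9] coincide with the one in (3.3).

We analyze Algorithm CUT in three lemmas. Let $x^\dagger$ be the solution nearest to $\bar x$, and let $D=\|x^\dagger-\bar x\|$. The first lemma gives the accuracy of a stage.

**Lemma 3.** *Every stage ends after finitely many evaluations. The radius $R$ is eventually constant, with $D\le R-1$. The incumbents converge to $x^\dagger$, and for large $t$ the incumbent produced by stage $t$ satisfies*

$$f(z)-f_*\le(tD^2+2)\eta_t .$$

*Proof.* Suppose that $y$ is evaluated after $a$ in the same stage, and choose $i$ with $F_i(a)=F(a)$. Since $y$ was taken from $P_1$, we have $\nabla F_i(a)^T(y-a)\le-\eta$. The gradients are bounded on $K_R$, so the evaluated points are uniformly separated and hence finite in number. Each pass through Step 3 evaluates at least one point. Therefore the stage ends.

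Fix a value of $R$. By (G0), for $a,y\in K_R$,

$$
\text{(3.4)}\qquad|F_i(y)-F_i^a(y)|\le Ct\|y-a\|^3,\qquad
\|\nabla F_i(y)-\nabla F_i^a(y)\|\le Ct\|y-a\|^2 ,
$$

where $C$ depends on $R$ but not on $t$.

Let $x\in K_R$ satisfy $F(x)\le F(z)+h^{36}$. By convexity, the same bound holds at $z+h^{12}(x-z)$. By (3.4), the value of $F^z$ there is at most $F(z)+Cth^{36}$. Since $th\to0$, for all large $t$ and uniformly in $z\in K_R$,

$$
\text{(3.5)}\qquad\{x\in K_R:\ F(x)\le F(z)+h^{36}\}\subset S .
$$

In particular, $S$ contains the minimizer $\hat x$ of $F$ over $K_R$. At Step 5 we have $\hat x\notin P_2$, and hence $F(b)\le F(\hat x)+2\eta$.

We claim that $F(\hat x)\le F(x^\dagger)$ if either $R\ge D+2$ or $\|b-\bar x\|\le R-1$. In the first case, $x^\dagger\in K_R$. In the second, strong convexity gives $t\eta\|b-\hat x\|^2\le2\eta$. For $t\ge3$, the point $\hat x$ is then interior to $K_R$ and minimizes $F$ globally. In both cases, for $t\ge\bar r$, Lemma 1 yields

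$$
\text{(3.6)}\qquad\{f(\pi(b))-f_*\}+t\eta\|b-\bar x\|^2\le t\eta D^2+2\eta .
$$

Now fix an integer $R_0\ge D+2$. In every sufficiently late stage with $R=R_0$, inequality (3.6) gives $\|b-\bar x\|\le D+1\le R_0-1$, so the radius is kept. If the radius moved along the list infinitely often, it would equal $R_0$ in such a stage and never move again. Hence it moves only finitely often.

Consequently $z=\pi(b)$ and (3.6) hold at the end of all late stages. This gives the stated error bound, as well as $\|z-\bar x\|^2\le D^2+2/t$. Every accumulation point of the incumbents is thus a solution within distance $D$ of $\bar x$, and so equals $x^\dagger$. Finally, $\|z-\bar x\|\le R-1$ gives $D\le R-1$. □

From now on, $R$ denotes the final radius. The second lemma shows that Step 4 finds only degenerate directions. Let $\Pi_N$ and $\Pi_T$ be the orthogonal projectors onto $N$ and $T$.

**Lemma 4.** *Throughout every sufficiently late stage, $\|\Pi_Nw\|\ge\|w\|/2$ for all $w\in V$. In particular, $\dim V\le\dim N$.*

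*Proof.* By Lemma 3 and $\eta_{t-1}=h^{35}$, a late stage starts with

$$\text{(3.7)}\qquad F(z)\le f_*+Cth^{35}.$$

We first show that, whenever Step 4 selects $y_{j+1}-y_j$, there are distinct points $u,u'\in K_R$ such that $u-u'$ is parallel to this vector and

$$
\text{(3.8)}\qquad\max\{F(u),F(u')\}-f_*\le Cth\,\|u-u'\|^2 .
$$

*Case 1: $s_j>h^5$.* Take $u=z+h^{12}(y_{j+1}-z)$ and $u'=z+h^{12}(y_j-z)$. Since $y_j,y_{j+1}\in S$, relations (3.1), (3.4) and (3.7) bound the left side of (3.8) by $Cth^{35}$. Also $\|u-u'\|^2>h^{34}$. Thus (3.8) holds.

*Case 2: $s_0,\dots,s_5\le h^5$.* Let $1\le l\le5$. The point $y_l$ was computed from the model at $y_{l-1}$, and $y_{l+1}$ belongs to the set $Q$ used for that subproblem. Apply (3.2) with $x=y_{l+1}$, and use (3.4) to replace the models by the true functions. After the evaluation at $y_l$, this gives

$$\ell(y_{l+1})\ge F(y_l)-\eta/2-Ct\,s_{l-1}^2(s_{l-1}+s_l).$$

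At that moment $y_{l+1}\in P_1$, and $F(b)\le\min\{F(z),F(y_l)\}$. Therefore

$$
\text{(3.9)}\qquad F(y_l)\le\min\{F(z),F(y_l)\}-\eta/2+Ct\,s_{l-1}^2(s_{l-1}+s_l).
$$

The selected index satisfies $s_{j-1}\le\rho_{j-1}$ and $s_j>\rho_j$. For $j\le3$ this is the selection rule. For $j=4$ the rule gives $s_3\le h^{14}$. If also $s_4\le h^{14}$, then (3.9) with $l=4$ would give $h^{40}\le Cth^{42}$, which is false for large $t$.

Now (3.7) and (3.9), with $l=j$ and $l=j+1$, give

$$
\frac{F(y_j)-f_*}{s_j^2}\le Ct\Big(\frac{h^{35}}{\rho_j^2}+\frac{\rho_{j-1}^3}{\rho_j^2}+\frac{\rho_{j-1}^2}{\rho_j}\Big),
\qquad
\frac{F(y_{j+1})-f_*}{s_j^2}\le Ct\Big(\frac{h^{35}}{\rho_j^2}+h^5\Big).
$$

For $j=1,\dots,4$, every term in the parentheses is at most $h$. Hence (3.8) holds with $u=y_{j+1}$ and $u'=y_j$.

For $t\ge\bar r+1$ and $x\in K_R$, Lemma 1 gives

$$f(\pi(x))-f_*\le F(x)-f_*,\qquad p(x)\le\theta_t(x)-\theta_{\bar r}(x)\le F(x)-f_*,$$

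and therefore $\|\pi(x)-x\|\le C(F(x)-f_*)$.

Consider any convergent sequence of normalized directions selected in stages $t\to\infty$. By (3.8), the corresponding points $\pi(u)$ and $\pi(u')$ satisfy (2.4), so the limit is flat. By compactness, every normalized direction selected in a late stage lies within $1/(2\sqrt n)$ of $N$. These directions form an orthonormal basis of $V$. Thus $\|w-\Pi_Nw\|\le\|w\|/2$ on $V$, and the lemma follows. □

The third lemma counts the evaluations.

**Lemma 5.** *After Algorithm CUT has been advanced $K$ times, with $K$ sufficiently large, its incumbent satisfies*

$$
f(z)-f_*\le
\begin{cases}
\exp(-K/(140\delta)) & \text{if }\delta\ge1,\\
\exp(-e^{cK/\log K}) & \text{if }\delta=0.
\end{cases}
$$

*Proof.* Consider a late stage, and let $j=\dim V$. We use the potential

$$\varphi=\operatorname{vol}_j(\Pi P_1)/(2R)^j,$$

where a nonempty set has zero-dimensional volume one.

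*Decrease of the potential.* At the start of the stage, $\varphi\le1$. Cuts do not increase $\varphi$. Step 4 does not increase it either, because the new projection lies in the product of the old one and an interval of length $2R$.

Call a pass through Step 3 *successful* if it ends with $Q=\emptyset$. In that case $v\notin\Pi P_1$, so the new convex set $\Pi P_1$ lies in a half-space with $v$ on its boundary. Hence a successful pass multiplies $\varphi$ by at most $2/3$. If $j=0$, it empties $P_1$.

*Lower bound on the potential.* Let $X_0=\{x\in X_*:\|x-x^\dagger\|\le1/2\}$, and let $Y$ be the set of points within distance $\eta$ of $X_0$. Then $Y\subset K_R$, and $F\le f_*+C_1t\eta$ on $Y$ for some constant $C_1$. Since $F(z)\ge f_*$, inclusion (3.5) gives $Y\subset S$.

At Step 2 there is a point $x\in P_2$. Put $\beta=1/(2+C_1t)$. For $y\in Y$, the inequalities $\ell\le F$ and $f_*\le F(b)$ give

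$$\ell((1-\beta)x+\beta y)\le F(b)-2(1-\beta)\eta+\beta C_1t\eta=F(b)-\eta .$$

Thus $(1-\beta)x+\beta Y\subset P_1$.

The set $X_0$ contains a ball of some fixed radius $\rho>0$ in the affine hull of $X_*$. Hence $\Pi Y$ contains a translate of the ellipsoid in $V$ whose support function is the square root of

$$\rho^2\|\Pi_Tw\|^2+\eta^2\|w\|^2\qquad(w\in V).$$

All eigenvalues of this quadratic form are at least $\eta^2$.

The subspace $N\cap T^\perp$ has dimension $\delta$. The vectors of $V$ orthogonal to it form a subspace of dimension at least $j-\delta$. On this subspace, Lemma 4 gives $\|\Pi_Tw\|=\|\Pi_Nw\|\ge\|w\|/2$. By the Courant–Fischer theorem, at least $j-\delta$ eigenvalues are at least $\rho^2/4$. Therefore, at every execution of Step 2,

$$\varphi\ge c\,t^{-n}\eta^{\delta}.$$

*The count.* The stage has at most $\delta\log(1/\eta)/\log(3/2)+C\log t$ successful passes, each with at most six evaluations. It has at most $n$ other passes, each with seven evaluations. Since $6/\log(3/2)<15$, stage $t$ uses at most

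$$15\,\delta\log(1/\eta_t)+C\log t$$

evaluations.

Suppose that the $K$-th evaluation belongs to stage $t+1$. The numbers $\log(1/\eta_t)$ grow geometrically with ratio $8/7$, so

$$K\le15\cdot\frac{64}{7}\,\delta\log(1/\eta_t)+Ct\log t .$$

The current incumbent was produced by stage $t$, and its error is at most $Ct\eta_t$ by Lemma 3. If $\delta\ge1$, the claim follows from $15\cdot64/7<140$. If $\delta=0$, then $t\ge cK/\log K$, and the claim follows from $\eta_t=\exp(-40(8/7)^t)$. □

We turn to the line search.

**Lemma 6.** *Under Assumption Global, Step 1 of Algorithm SNISQCQP can be carried out, and*

$$
\text{(3.10)}\qquad\nabla f(x_k)^Td_k\le-(1/2+\nu)\,d_k^TG_kd_k-\omega\|d_k\|^2 .
$$

*The line search is finite. If $\{x_k\}$ is bounded, then $\inf_k\alpha_k>0$.*

*Proof.* Since $x_k$ is feasible, a small positive multiple of $\bar x-x_k$ is strictly feasible for (1.2). Thus (1.2) has a KKT pair, which satisfies (2.1)–(2.3).

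Take the inner product of the vector in (2.1) with $d_k$, and use

$$\nabla q_{k,i}(d)^Td=q_{k,i}(d)-g_i(x_k)+\tfrac12d^T\nabla^2g_i(x_k)d .$$

By (2.2) and $g_i(x_k)\le0$, we obtain

$$\nabla f(x_k)^Td_k+d_k^TG_kd_k\le(\varepsilon_1+m\varepsilon_2)\|d_k\|^2 .$$

Together with (G1) and (G2), this proves (3.10). In particular, $\|d_k\|\le2\|\nabla f(x_k)\|/\vartheta_1$.

For $0\le\alpha\le1$, condition (2.3) and the convexity of $g_i$ imply $g_i(x_k)+\alpha\nabla g_i(x_k)^Td_k\le0$. Hence $p(x_k+\alpha d_k)\le C\alpha^2\|d_k\|^2$. Lemma 1 and (3.10) give

$$f(\pi(x_k+\alpha d_k))\le f(x_k)-\nu\alpha d_k^TG_kd_k-\alpha(\omega-C\alpha)\|d_k\|^2 .$$

So (3.3) holds once $\alpha\le\min\{1,\omega/C\}$. If $\{x_k\}$ is bounded, so is $\{d_k\}$, and $C$ can be chosen independently of $k$. □

We can now prove the main theorem.

**Theorem 1.** *Suppose that Assumption Global holds. Then Algorithm SNISQCQP either stops at a solution of* (1.1) *or generates infinite sequences with the following properties.*

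(i) *The sequence $\{x_k\}$ converges to some $x_*\in X_*$. The sequence $\{\lambda_k\}$ is bounded, and each of its accumulation points is a Lagrange multiplier at $x_*$. The step sizes are bounded away from zero.*

(ii) *If $\delta\ge1$, then for all sufficiently large $k$,*

$$f(x_k)-f_*\le\exp\Big(-\frac{k}{140\,\delta}\Big),\qquad\|d_k\|\le C\exp\Big(-\frac{k}{280\,\delta}\Big).$$

(iii) *If $\delta=0$, then $f(x_k)-f_*$ and $\|d_k\|$ are both at most $\exp(-e^{ck/\log k})$ for all sufficiently large $k$. In particular, both converge to zero R-superlinearly.*

*Proof.* If $d_k=0$, then $(x_k,\lambda_{k+1})$ is a KKT pair. Suppose that this never occurs.

Each iteration advances Algorithm CUT at least once, and $f(x_{k+1})\le f(z_k)$. Lemma 5 therefore gives the bounds on $f(x_k)-f_*$ in (ii) and (iii).

Since $f(w_k)\ge f_*$, condition (3.3) implies

$$
\text{(3.11)}\qquad\nu\vartheta_1\alpha_k\|d_k\|^2\le\max_{0\le j\le\min\{k,\bar M\}}f(x_{k-j})-f_* .
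$$

The right side decreases at least geometrically, and $\alpha_k\le1$. Hence $\sum_k\alpha_k\|d_k\|<\infty$.

By Lemma 1, $\|w_k-\bar x\|\le\|x_k-\bar x\|+\alpha_k\|d_k\|$. The incumbents are bounded by Lemma 3, so $\{x_k\}$ is bounded. Lemma 6 now gives $\inf_k\alpha_k>0$, and (3.11) gives the bounds on $\|d_k\|$.

The function $p$ is Lipschitz continuous on bounded sets and vanishes at $x_k$. Lemma 1 thus yields $\|w_k-x_k\|\le C\|d_k\|$, which is summable. If Step 3 selects $z_k$ only finitely often, then $\{x_k\}$ is a Cauchy sequence. Otherwise, let $j<k$ be the last index at which it selected the incumbent. Then

$$\|x_k-x^\dagger\|\le\|z_j-x^\dagger\|+C\sum_{l>j}\|d_l\|\to0\qquad(k\to\infty).$$

In both cases the limit $x_*$ is feasible and has value $f_*$.

Finally, the convexity of $g_i$ gives

$$\nabla q_{k,i}(d_k)^T(\bar x-x_k)\le-\sigma-q_{k,i}(d_k)+C\|d_k\| .$$

Take the inner product of the vector in (2.1) with $\bar x-x_k$, and use (2.2) and (G1). We obtain

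$$(\sigma-C\|d_k\|)\sum_i(\lambda_{k+1})_i\le C .$$

Since $d_k\to0$, the multipliers are bounded. Passing to the limit in (2.1)–(2.3) gives the KKT conditions at $x_*$. □

**Remark 1.** Each trial in Step 2 evaluates at most three points, one of which belongs to Algorithm CUT. Hence, for $\delta\ge1$ and large $K$, the best feasible point among the first $K$ evaluated points has error at most $\exp(-K/(430\delta))$.

The safeguard also preserves Q-superlinear convergence. For this we use the following conditions, where $x_*$ is the limit in Theorem 1.

**Assumption Local**

(L1) Quadratic growth holds at $x_*$.

(L2) The left sides of (2.1) and (2.2) are $o(\|d_k\|)$ and $o(\|d_k\|^2)$, respectively.

(L3) $(\nabla^2f(x_k)-B_k)d_k=o(\|d_k\|)$.

Condition (L1) replaces the four regularity conditions of [9]. Condition (L3) and the first half of (L2) are assumed in [9]. The second half of (L2) is a slightly stricter stopping rule for the subproblem solver. The next theorem adapts a result of the kind proved in [1] to our algorithm.

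**Theorem 2.** *Suppose that Assumptions Global and Local hold and that the algorithm does not stop. Then $\alpha_k=1$ for all large $k$, and*

$$\operatorname{dist}(x_{k+1},X_*)=o(\operatorname{dist}(x_k,X_*)).$$

*In particular, if the solution is unique, then $\{x_k\}$ converges Q-superlinearly.*

*Proof.* Put $y=x_k+d_k$. By (2.3), $p(y)=o(\|d_k\|^2)$. Lemma 1, (L3), (3.10) and $B_k\preceq G_k$ give

$$f(\pi(y))\le f(x_k)-\nu d_k^TG_kd_k-\omega\|d_k\|^2+o(\|d_k\|^2).$$

Hence $\alpha_k=1$ for large $k$.

Let $\hat x$ be the solution nearest to $x_k$, and put $e_k=\|x_k-\hat x\|$. The multipliers are bounded, so (L2) and (L3) imply

$$\nabla_xL(y,\lambda_{k+1})=o(\|d_k\|),\qquad L(y,\lambda_{k+1})=f(y)+o(\|d_k\|^2).$$

Define $E_k=f(\hat x)-f(y)-\nabla f(y)^T(\hat x-y)\ge0$. Since $L(\cdot,\lambda_{k+1})-f$ is convex,

$$f_*\ge L(\hat x,\lambda_{k+1})\ge L(y,\lambda_{k+1})+\nabla_xL(y,\lambda_{k+1})^T(\hat x-y)+E_k .$$

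It follows that

$$
\text{(3.12)}\qquad\{\theta_{\bar r}(y)-f_*\}+E_k=o\big(\|d_k\|(\|d_k\|+e_k)\big),
$$

and both terms on the left are nonnegative.

If $e_k=o(\|d_k\|)$ along a subsequence, then (L3) and (G1) give $E_k\ge(\vartheta_1/2-o(1))\|d_k\|^2$ there. This contradicts (3.12). Thus $\|d_k\|=O(e_k)$, and

$$f(x_{k+1})-f_*\le f(w_k)-f_*\le\theta_{\bar r}(y)-f_*=o(e_k^2).$$

Condition (L1) now gives $e_{k+1}=o(e_k)$. □

## §4. Optimality of the rate

In this section, a *deterministic method* chooses each evaluation point as a function of the earlier answers. Its arithmetic is unrestricted. The next theorem and Remark 1 show that the best exponent per evaluation has order $1/\delta$.

**Theorem 3.** *Let $1\le\delta\le n$, and fix a deterministic method. There is a problem* (1.1) *with $m=1$, convex $C^3$ data, Slater point $0$, a unique solution and degree of degeneracy $\delta$, such that, for every $K\ge1$, each of the first $K$ evaluated points $x$ satisfies*

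$$f(x)-f_*\ge2^{-12}\exp(-7K/\delta).$$

*Proof.* We take $g_1(x)=\|x\|^2-n-1$ and $f(x)=\psi(x_1,\dots,x_\delta)+\sum_{i>\delta}x_i^2$. Only $\psi$ is hidden from the method, so we construct it in $\mathbf R^\delta$.

*Two smooth functions.* Let

$$\Phi(\xi)=\kappa^{-1}\log\sum_{i=1}^\delta(e^{\kappa\xi_i}+e^{-\kappa\xi_i}),\qquad\kappa=16\log(2\delta).$$

This function is smooth and convex, and $\|\xi\|_\infty\le\Phi(\xi)\le\|\xi\|_\infty+1/16$.

Put $\gamma=2^{-10}/\delta$, and let $\mathcal M(u)=\mathbf E\max_j(u_j+\zeta_j)$. Here the $\zeta_j$ are independent and have a common smooth even density supported in $[-\gamma/4,\gamma/4]$. The function $\mathcal M$ is smooth, convex and nondecreasing in each argument. An argument that is more than $\gamma/2$ below the largest one can be deleted without changing $\mathcal M$. If only one argument remains, $\mathcal M$ equals that argument.

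*One round.* We construct smooth convex functions $\psi_l$ and nested cubes $I_l=\{x:\|x-c_l\|_\infty\le8^{-l}\}$ such that

$$\text{(4.1)}\qquad\psi_l(x)=b_l+2^{-10l}\Phi(8^l(x-c_l))\qquad(x\in I_l),$$

and such that the first $l\delta$ queries lie outside $I_l$. We start with $\psi_0=\Phi$, $c_0=0$ and $b_0=0$.

Round $l$ answers the next $\delta$ queries. We use the coordinates $\xi=8^l(x-c_l)$, in which $I_l=[-1,1]^\delta$. At the $j$-th query $y$ of the round, choose an index $i_j$ that maximizes $|y_i|$ among the indices not yet used in the round. Choose $\sigma_j\in\{-1,1\}$ with $\sigma_jy_{i_j}=|y_{i_j}|$, and put

$$a_j(\xi)=\tfrac58+\tfrac18\sigma_j\xi_{i_j}-j\gamma .$$

After the $\delta$ choices, define $\hat\xi$ by $\hat\xi_{i_j}=-\sigma_j/4$, and put

$$a_{\delta+1}(\xi)=\tfrac{39}{64}+2^{-10}\Phi(8(\xi-\hat\xi)),\qquad
\phi_l=\mathcal M(\Phi,a_1,\dots,a_{\delta+1}).$$

Let $\psi_{l+1}=b_l+2^{-10l}\phi_l(\xi)$ on $I_l$, and let $\psi_{l+1}=\psi_l$ elsewhere. Let $I_{l+1}$ be the cube $\|\xi-\hat\xi\|_\infty\le1/8$. We check three facts.

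First, on $I_l$ we have $a_j\le3/4$ for $j\le\delta$, and $a_{\delta+1}\le635/1024$. On the boundary of $I_l$ we have $\Phi\ge1$. Hence $\phi_l=\Phi$ near that boundary, and $\psi_{l+1}$ is smooth and convex.

Second, on $I_{l+1}$ we have $\Phi\le7/16$, $a_j\le39/64-\gamma$ for $j\le\delta$, and $a_{\delta+1}\ge39/64$. Hence $\phi_l=a_{\delta+1}$ there. This proves (4.1) for $l+1$, with $b_{l+1}=b_l+\frac{39}{64}2^{-10l}$.

Third, the $j$-th query $y$ lies outside $I_{l+1}$, because $\sigma_jy_{i_j}\ge0$. If $y\notin I_l$, we answer with $\psi_l$. If $y\in I_l$, then $a_j(y)\ge639/1024$, and $a_{j'}(y)\le a_j(y)-\gamma$ for every $j'>j$. Near $y$, the function $\phi_l$ therefore depends only on $\Phi,a_1,\dots,a_j$. So the answer is available when the query is made, and it agrees with all later functions.

*The limit.* The functions $\phi_l$ come from a finite family. Thus $\psi_{l+1}-\psi_l$ has $C^3$ norm at most $C2^{-10l}8^{3l}=C2^{-l}$. The limit $\psi$ is convex and of class $C^3$, and it equals $\psi_l$ outside $I_l$.

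Let $x_*$ be the common point of the cubes. Then

$$\psi(x_*)=\lim_{j\to\infty}b_j\le b_l+\tfrac23\,2^{-10l}.$$

By (4.1), we have $\psi_l\ge b_l+2^{-10l}$ on the boundary of $I_l$, and $\psi_l(c_l)$ is smaller than this. By convexity, the same lower bound holds outside $I_l$. Hence

$$\psi(x)-\psi(x_*)\ge\tfrac13\,2^{-10l}\qquad(x\notin I_l).$$

In particular, $x_*$ is the unique minimizer of $\psi$, and $(x_*,0)$ is strictly feasible. Taking $l=\lceil K/\delta\rceil$ gives the stated bound.

Finally, (4.1) gives $\|\nabla^2\psi_l(x_*)\|\le C2^{-4l}$, so $\nabla^2\psi(x_*)=0$. Every unit vector in $\mathbf R^\delta\times\{0\}$ is therefore flat. By Lemma 2 (i), no other vector is flat. Thus the degree of degeneracy is $\delta$. □

## §5. Concluding remarks

Under Assumption Global, a safeguard made of SQCQP steps and cutting planes removes the boundedness and regularity assumptions from the theory of [9]. The iterates always converge. The objective error converges R-superlinearly when $\delta=0$. Otherwise it converges at least R-linearly, with an exponent of order $1/\delta$ that is optimal for deterministic methods.

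Our bounds count iterations and evaluations. They do not cover the arithmetic needed for the feasibility tests and centers in Algorithm CUT, although by Lemma 4 the centers are eventually computed in dimension at most $\dim N$. The constants have not been optimized, and we have made no numerical tests. It remains open to bound the length of the initial phase, and to find a rule for $B_k$ that attains the same rate without a separate safeguard.
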